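# The Structured Controllability Radius: a Global Approximation for Complex Perturbations with Few Inputs, and Two Barriers

Claude

*Autonomous unpublished manuscript*

**Abstract.** The structured controllability radius is the least Frobenius norm of a perturbation, supported on a prescribed set of entries, that makes a linear system uncontrollable. This paper studies when it can be approximated with a global guarantee, for rational systems with $n$ states and $m$ inputs. For complex perturbations and every fixed $m$, we give a deterministic polynomial-time algorithm. It returns a perturbation that destroys controllability exactly, whenever one exists, and whose norm is within a factor $(1+\eta)\sqrt n$ of the optimum, for any given $\eta>0$. Unless $\mathrm P=\mathrm{NP}$, neither restriction can be dropped. When $m$ is unbounded, approximation within $2^{(n+m)^{1-\delta}}$ is NP-hard for every fixed $\delta\in(0,1)$, even if the radius is known to be finite. For real perturbations, deciding whether the radius is finite is complete for the existential theory of the reals, already with one input. A finite real radius can be doubly exponential in $n$.

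## I. Introduction

A controllable system may lose controllability when some of its parameters drift or are attacked. Structural controllability [1] and strong structural controllability [2], [3] address this risk through the zero pattern of the system. The controllability radius measures it by the size of the smallest harmful perturbation. When every entry may undergo a complex perturbation, the radius is given by Eising's formula [4] and can be computed globally [5], [6].

In a network, usually only certain links can change. This leads to the structured controllability radius problem (SCRP) [7]–[10]. For general sparsity patterns, the available methods look for local optima or solve relaxations [8]–[10]. To our knowledge, none of them bounds the ratio between its answer and the optimum. Zhang, Xia and Zhan [10] proved that feasibility of the SCRP is NP-hard for general affine parameterizations, over both $\mathbb R$ and $\mathbb C$. Their reduction places one parameter in several entries, so it does not cover sparsity patterns.

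Motivated by the lack of guarantees, Zhang and Xia [11] introduced perturbation-tolerant structural controllability (PTSC); see also [12]. Their graph criterion decides whether the SCRP is feasible for generic single-input systems under complex perturbations. It leaves three questions about a given numerical system. How large must the perturbation be? What changes with many inputs? What happens if the perturbation must be real, as in a physical plant? This paper makes the following contributions.

1) For complex perturbations and any fixed number of inputs, the radius can be approximated within $(1+\eta)\sqrt n$ in polynomial time. The guarantee is global, over all possible uncontrollable modes (Theorem 1).

2) When the number of inputs is unbounded, even an almost exponential approximation factor is NP-hard to achieve. This holds for feasible instances with entries $0,\pm1$ (Theorem 2).

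3) For real perturbations with a sparsity pattern, feasibility is $\exists\mathbb R$-complete with a single input (Theorem 3). The smallest harmful real perturbation can be doubly exponentially large (Corollary 1).

One tool for 1) is a Perron-root estimate at a fixed mode. For square matrices and the componentwise norm, such estimates go back to Demmel [13] and Rump [14], and T. Zhang [15] sharpened them using plank theorems. We adapt that idea. The difficulty specific to controllability is that the mode is unknown, and Theorem 2 shows that this alone can make approximation intractable.

Section II formulates the problem and Section III collects preliminaries. Sections IV, V and VI prove the three results in turn, and Section VII concludes. Two technical proofs are in the appendix.

*Notations:* We write $[n]=\{1,\dots,n\}$ and $\mathrm i=\sqrt{-1}$. The symbol $\|\cdot\|$ denotes the Euclidean or Frobenius norm, $\|\cdot\|_2$ the spectral norm, and $\rho(\cdot)$ the spectral radius. The matrix $|G|^2$ has entries $|G_{ij}|^2$, and $H[\mathcal I,\mathcal C]$ is the submatrix with rows $\mathcal I$ and columns $\mathcal C$. The vectors $q,u,w$ and the all-ones vector $\mathbf 1$ are rows, while $e_i$ is the $i$th unit column. Vector inequalities are entrywise.

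## II. Problem Formulation

### A. Structured Controllability Radius

Consider a controllable system
$$\dot x(t)=Ax(t)+Bu(t),\qquad A\in\mathbb Q^{n\times n},\quad B\in\mathbb Q^{n\times m}.$$
Put $N=n+m$ and $H(\lambda)=[A-\lambda I,\ B]$. A *perturbation structure* is a nonzero matrix $F\in\{0,1\}^{n\times N}$. We write $F_j=\{i:F_{ij}=1\}$ and let $s\le n$ be the number of nonzero rows of $F$. A *perturbation* is an $n\times N$ matrix $\Delta$ that vanishes wherever $F$ does. It is *harmful* if $[A,B]+\Delta$ is uncontrollable.

**Definition 1.** For $\mathbb K\in\{\mathbb R,\mathbb C\}$, the radius $r_{\mathbb K}$ is the least value of $\|\Delta\|$ over harmful perturbations with entries in $\mathbb K$. It is $\infty$ if there are none. The SCRP is *feasible* over $\mathbb K$ if $r_{\mathbb K}<\infty$.

A finite radius is attained, because the uncontrollable pairs form a closed set. By the Popov–Belevitch–Hautus test, $r_{\mathbb C}=\inf_\lambda r(\lambda)$, where
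$$r(\lambda)=\inf\{\|\Delta\|:\ \Delta\text{ a complex perturbation},\ \operatorname{rank}(H(\lambda)+\Delta)<n\}.$$

**Example 1.** Let $A=\begin{bmatrix}0&0\\a&0\end{bmatrix}$ with $a\neq0$, let $B=e_1$, and allow only the entry $(2,1)$ to change. Then $r(0)=|a|$, while $r(\lambda)=\infty$ for all $\lambda\ne0$. Thus an arbitrarily fine grid of modes can miss every harmful perturbation.

### B. Relations with PTSC

In the terminology of [11], $(A,B)$ is perturbation-tolerantly controllable exactly when $r_{\mathbb C}=\infty$, and PTSC is the generic version of this property. No genericity is assumed here.

## III. Preliminaries and Terminologies

### A. Eigenvector Test

The following standard observation eliminates $\Delta$ column by column. Let $\Delta_j$ denote the $j$th column of $\Delta$.

**Lemma 1.** Given $\lambda$ and $q\ne0$, put $y=qH(\lambda)$ and $\omega_j=\sum_{i\in F_j}|q_i|^2$.

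1) If a perturbation satisfies $q(H(\lambda)+\Delta)=0$, then $|y_j|^2\le\omega_j\|\Delta_j\|^2$ for all $j$.

2) If $y_j=0$ whenever $\omega_j=0$, such a perturbation exists with $\|\Delta\|^2=\sum_{\omega_j>0}|y_j|^2/\omega_j$. It is real if $q$ and $\lambda$ are real.

*Proof:* Part 1) is the Cauchy–Schwarz inequality. For 2), take $\Delta_{ij}=-F_{ij}\bar q_iy_j/\omega_j$ when $\omega_j>0$, and $\Delta_{ij}=0$ otherwise. □

### B. Model of Computation

Let $L\ge nN$ be the bit length of $(A,B,F)$, and let $\varepsilon\le1/10$ be the reciprocal of a positive integer. Running time is counted in bit operations. The letter $\mathsf E$ stands for a computable bound $2^{\operatorname{poly}(L,1/\varepsilon)}$. Its polynomial does not depend on $m$ and may change between occurrences.

An algebraic number is *short* if its minimal polynomial has polynomially bounded degree and bit length. We use the following standard facts [16], [17]. The roots of a rational polynomial can be isolated in polynomial time. For short $\lambda$, linear algebra and comparison of real elements in $\mathbb Q(\mathrm i,\lambda,\bar\lambda)$ take polynomial time. Nonzero elements of polynomial description length have modulus in $[1/\mathsf E,\mathsf E]$.

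The class $\exists\mathbb R$ consists of the problems reducible in polynomial time to real solvability of polynomial equations and inequalities with integer coefficients. It contains NP.

### C. Quoted Results

*Complex plank theorem* (Ball [18]). Given at most $s$ linear functionals of norm one on a finite-dimensional complex Hilbert space, there is a unit vector at which each has modulus at least $1/\sqrt s$.

*Spectral variation* (Elsner [19]). For $n\times n$ matrices $M,M'$, every eigenvalue of $M'$ lies within $(\|M\|_2+\|M'\|_2)^{1-1/n}\|M-M'\|_2^{1/n}$ of an eigenvalue of $M$.

*Unit linkages* (Schaefer [20]). It is $\exists\mathbb R$-complete to decide whether the vertices of a graph can be placed in the plane, with coincidences allowed, so that every edge has length one.

## IV. Approximation under Complex Perturbations

We first decide feasibility. We then estimate $r(\lambda)$ at a fixed mode and construct a finite set of modes that suffices for the global problem.

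### A. Feasibility

The next procedure is a linear-algebraic counterpart of the color change rule in [3].

**Proposition 1.** For arbitrary $m$, one can decide in time $\operatorname{poly}(L)$ whether $r_{\mathbb C}<\infty$. If so, then $r_{\mathbb C}\le2^{\operatorname{poly}(L)}$.

*Proof:* Fix $\lambda$. Call $q\ne0$ *valid* if $(qH(\lambda))_j=0$ whenever $F_j$ misses the support of $q$. By Lemma 1, $r(\lambda)<\infty$ exactly when a valid vector exists. For $S\subseteq[n]$, let
$$U_S=\{q:\ \operatorname{supp}q\subseteq S,\ (qH(\lambda))_j=0\text{ whenever }F_j\cap S=\emptyset\}.$$
Start from $S=[n]$. Replace $S$ by the union of the supports of the vectors in $U_S$, and repeat until $S$ stops changing. Every valid vector belongs to each $U_S$ encountered. Conversely, if the final $S$ is nonempty, a generic vector of $U_S$ has support $S$ and is valid.

A run is determined by the ranks of at most $(n+1)^2$ submatrices of $H(\lambda)$. Perform it once with $\lambda$ an indeterminate. For each submatrix used, record a nonzero minor of the largest possible order. Away from the roots of these minors, the numerical run agrees with the symbolic one. It therefore suffices to test these polynomially many roots and one small integer that is not a root.

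If a test succeeds, take a basis $b_1,b_2,\dots$ of the final $U_S$. The vector $\sum_kt^{k-1}b_k$ has support $S$ for some integer $0\le t\le n^2$. Lemma 1 then gives a harmful perturbation of norm at most $2^{\operatorname{poly}(L)}$. □

### B. Estimate for a Fixed Mode

Since $(A,B)$ is controllable, $H=H(\lambda)$ has full row rank. Define
$$\kappa(\lambda)=\inf\{\rho(F|G|^2):\ G\in\mathbb C^{N\times n},\ H(\lambda)G=I\}.\tag{1}$$

**Proposition 2.** For every $\lambda\in\mathbb C$, with the convention $1/0=\infty$,
$$\frac1{\kappa(\lambda)}\le r(\lambda)^2\le\frac s{\kappa(\lambda)}.$$

The proof uses a monotone map associated with (1). For $w\in\mathbb R^N_{\ge0}$ and $u\in\mathbb R^n_{\ge0}$, set
$$\tau_i(w)=\min\Big\{\sum_jw_j|g_j|^2:\ Hg=e_i\Big\},\qquad T_i(u)=\tau_i(uF).$$
Let $V_w=\{q:(qH)_j=0\text{ whenever }w_j=0\}$. This is a Hilbert space with the norm
$$\|q\|_w^2=\sum_{w_j>0}|(qH)_j|^2/w_j.$$
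Let $\beta$ be the largest modulus of an entry in the inverse of a nonsingular $n\times n$ submatrix of $H$, and put $\Lambda=nN\beta^2$.

**Lemma 2.** The following statements hold.

1) $\tau_i(w)=\max\{|q_i|^2:q\in V_w,\ \|q\|_w\le1\}$.

2) $\tau_i(w)=\lim_{\delta\downarrow0}\tau_i(w+\delta\mathbf 1)$, and for $w>0$,
$$\tau_i(w)=\frac{\sum_{|\mathcal C|=n-1}|\det H[[n]\setminus\{i\},\mathcal C]|^2\prod_{j\in\mathcal C}w_j^{-1}}{\sum_{|\mathcal C|=n}|\det H[[n],\mathcal C]|^2\prod_{j\in\mathcal C}w_j^{-1}}.\tag{2}$$

3) $T$ is monotone and positively homogeneous, and $T_i(u)\le T_i(u')+\Lambda\|u-u'\|_\infty$.

4) $\kappa(\lambda)$ is the largest $\theta$ for which $T(u)\ge\theta u$ has a nonzero solution $u\ge0$. The infimum in (1) is attained at a matrix $G$ whose entries have modulus at most $\beta$.

The proof is in Appendix A.

*Proof of Proposition 2:* Lower bound: Suppose $q(H+\Delta)=0$ with $q\neq0$. Put $u_i=|q_i|^2$ and $w=uF$. Lemma 1 gives $q\in V_w$ and $\|q\|_w\le\|\Delta\|$. By 1) of Lemma 2, $u\le\|\Delta\|^2T(u)$. By 4), $\kappa(\lambda)\ge\|\Delta\|^{-2}$.

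Upper bound: Suppose $T(u)\ge\theta u$ with $\theta>0$ and $0\neq u\ge0$, and put $w=uF$. Let $\mathcal I$ consist of the indices $i$ for which $u_i>0$ and row $i$ of $F$ is nonzero. Then $|\mathcal I|\le s$. Also $\mathcal I\ne\emptyset$, since otherwise $w=0$ and $T(u)=0$.

For $i\in\mathcal I$, the functional $q\mapsto q_i$ on $V_w$ has squared norm $\tau_i(w)\ge\theta u_i>0$. The plank theorem provides $q\in V_w$ with
$$\|q\|_w=1,\qquad |q_i|^2\ge\tau_i(w)/s\quad(i\in\mathcal I).\tag{3}$$
Summing over $i\in F_j\cap\mathcal I$ gives $\omega_j\ge\theta w_j/s$. Lemma 1 now yields a perturbation with
$$\|\Delta\|^2\le\frac s\theta\|q\|_w^2=\frac s\theta.\tag{4}$$
Take $\theta=\kappa(\lambda)$ when this is positive. If $\kappa(\lambda)=0$, there is nothing to prove. □

### C. Locating the Mode

Example 1 shows that $\kappa$ can be discontinuous. By (2), however, it depends on $\lambda$ only through the moduli of the minors of orders $n$ and $n-1$. There are at most $N^m+nN^{m+1}$ of these.

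**Proposition 3.** Suppose $r_{\mathbb C}<\infty$. In time $N^m\operatorname{poly}(L,1/\varepsilon)$ one can construct a set $\mathcal N$ of short numbers such that
$$\max_{\mu\in\mathcal N}\kappa(\mu)\ge(1-\varepsilon)^4/r_{\mathbb C}^2.$$

*Proof:* Let $\mathcal P$ be the set of minors of $H(\lambda)$ of orders $n$ and $n-1$ that are not identically zero. Let $Z$ be the set of their roots. It contains the eigenvalues of $A$. For an integer $K$ chosen below, let $\mathcal N$ consist of $Z$ together with
$$\Big\{\mu\in\frac{\varepsilon2^k}{n}\mathbb Z[\mathrm i]:\ |\mu-z|\le2^{k+2}\Big\},\qquad z\in Z,\quad k=-K,\dots,K.$$
Each of these sets has $O(n^2/\varepsilon^2)$ points.

Let $\lambda^*$ be an uncontrollable mode of an optimally perturbed system. Propositions 1 and 2 give
$$\kappa(\lambda^*)\ge r_{\mathbb C}^{-2}\ge1/\mathsf E,\qquad|\lambda^*|\le\|A\|+r_{\mathbb C}\le\mathsf E.$$
Choose $z\in Z$ nearest to $\lambda^*$ and put $d=|\lambda^*-z|$. Then $d\le\mathsf E$. We require $2^K$ to exceed this bound, and distinguish two cases.

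*Case i): $d\le2^{-K}$.* Let $G$ attain (1) at $z$, with entries bounded by $\beta\le\mathsf E$. Let $G_0$ consist of its first $n$ rows. For a sufficiently large polynomial $K$, the matrix
$$G'=G\big(I-(\lambda^*-z)G_0\big)^{-1}$$
is a right inverse of $H(\lambda^*)$, and $\|G'-G\|\le\mathsf Ed$. Elsner's inequality, applied to $F|G|^2$ and $F|G'|^2$, gives
$$\kappa(\lambda^*)\le\kappa(z)+\mathsf E\,2^{-K/n}.$$
None of the bounds $\mathsf E$ used so far depends on $K$. We can therefore fix $K=\operatorname{poly}(L,1/\varepsilon)$ so that the last term is at most $\varepsilon/r_{\mathbb C}^2$. Then $\mu=z$ has the required property.

*Case ii): $2^k\le d<2^{k+1}$ with $|k|\le K$.* Some $\mu\in\mathcal N$ satisfies $|\mu-\lambda^*|\le\varepsilon d/n$. Every $z'\in Z$ is at distance at least $d$ from $\lambda^*$, so
$$1-\frac\varepsilon n\le\frac{|\mu-z'|}{|\lambda^*-z'|}\le1+\frac\varepsilon n.$$
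Each $p\in\mathcal P$ has degree at most $n$. Hence
$$1-\varepsilon\le|p(\mu)/p(\lambda^*)|\le(1-\varepsilon)^{-1}.$$
By 2) of Lemma 2, the map $T$ at $\mu$ dominates $(1-\varepsilon)^4$ times the map $T$ at $\lambda^*$. By 4), $\kappa(\mu)\ge(1-\varepsilon)^4\kappa(\lambda^*)$. □

### D. The Approximation Algorithm

Proposition 2 has the following effective form, proved in Appendix B.

**Proposition 4.** Let $\mu$ be short, and let $\theta_0>0$ be a rational of polynomial bit length. For arbitrary $m$, there is a procedure running in time $\operatorname{poly}(L,1/\varepsilon)$ that returns either nothing or a pair $(\theta,\Delta)$. In the latter case, $\theta>0$ and $\Delta$ is a harmful complex perturbation with
$$\|\Delta\|^2\le\frac{s}{(1-\varepsilon)\theta}.$$
If $\kappa(\mu)\ge\theta_0$, it returns a pair with $\theta\ge(1-\varepsilon)^3\kappa(\mu)$.

**Theorem 1.** Let $(A,B)$ be rational and controllable, let $F$ be any perturbation structure, and let $0<\eta\le1$. A deterministic algorithm running in time $(n+m)^m\operatorname{poly}(L,1/\eta)$ either reports correctly that $r_{\mathbb C}=\infty$, or returns a harmful complex perturbation $\Delta$, with algebraic entries, such that
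$$r_{\mathbb C}\le\|\Delta\|\le(1+\eta)\sqrt s\;r_{\mathbb C}\le(1+\eta)\sqrt n\;r_{\mathbb C}.$$

**Algorithm for the complex SCRP:**

1. Decide feasibility by Proposition 1. Stop if $r_{\mathbb C}=\infty$. Otherwise obtain an integer $R_0$ with $r_{\mathbb C}\le R_0\le2^{\operatorname{poly}(L)}$.
2. Put $\varepsilon=1/\lceil10/\eta\rceil$ and construct $\mathcal N$.
3. Apply Proposition 4 to every $\mu\in\mathcal N$, with $\theta_0=(1-\varepsilon)^4/R_0^2$.
4. Return the perturbation that came with the largest $\theta$.

*Proof of Theorem 1:* By Propositions 3 and 4, the largest $\theta$ is at least $(1-\varepsilon)^7/r_{\mathbb C}^2$. Hence
$$\|\Delta\|\le(1-\varepsilon)^{-4}\sqrt s\,r_{\mathbb C}\le(1+\eta)\sqrt s\,r_{\mathbb C}.$$
The running time follows from the same propositions. □

**Remark 1.** Every perturbation has rank at most $s$. The same output therefore approximates the spectral-norm radius within $(1+\eta)s$.

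## V. Hardness with Many Inputs

Propositions 1 and 4 take polynomial time for every $m$. Only the search for the mode has a cost exponential in $m$. We now show that this search is hard, because the digits of one eigenvalue can store a truth assignment.

**Theorem 2.** Fix $\delta\in(0,1)$. When $m$ is part of the input, it is NP-hard to approximate the structured controllability radius within $2^{(n+m)^{1-\delta}}$. This holds over $\mathbb R$ and $\mathbb C$, and for the Frobenius and spectral norms. It holds even for controllable pairs with finite radius and entries in $\{0,\pm1\}$.

*Proof:* *Encoding conditions as a system.* Consider conditions on $(\lambda,q)$ of two types:

- (I) $q_k=\lambda q_j$, with at most one such condition for each $j$.
- (II) $|\ell(q)|\le\varrho\,(\sum_{i\in S}|q_i|^2)^{1/2}$, where $\ell$ is a rational linear form and $\varrho\ge0$ is a common budget.

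Taking $S=\emptyset$ in (II) gives a linear equation.

For a condition (I), let column $j$ of $A$ be $e_k$, with no perturbed entry. Let every other column of $A$ be zero, with only its diagonal entry perturbed. For each condition (II), give $B$ a column holding the coefficients of $\ell$, perturbed in the rows $S$. Lemma 1 has two consequences:

- If some harmful complex perturbation has $\|\Delta\|_2\le\varrho$, the conditions have a solution with $q\ne0$.
- If they have a real solution with $q\ne0$, $\lambda\in[0,1]$ and $\varrho\ge1$, some harmful real perturbation has $\|\Delta\|\le\varrho\sqrt N$.

*Construction.* Take a 3-SAT formula with $K$ variables and $C\ge1$ nonempty clauses. Write $(k,c)$ for the literal saying that variable $k$ has value $c\in\{0,1\}$. Let $t=2^{-\sigma}$ with an integer $\sigma\ge2$.

The unknowns are $v$, $z_{kc}$, $z'_{kc}$ and $y_{kcl}$, for $k\in[K]$, $c\in\{0,1\}$ and $1\le l<k$. Impose
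$$z'_{kc}=\lambda z_{kc},\qquad|z_{kc}|\le\varrho|v|,\tag{5}$$
$$|v|\le\varrho\Big(\sum_{(k,c)\in\mathcal D}|z_{kc}|^2\Big)^{1/2}\quad\text{for every clause }\mathcal D,\tag{6}$$
$$|y_{kcl}|\le\varrho|z_{l1}|,\qquad|y_{kcl}-z_{kc}|\le\varrho|z_{l0}|,\tag{7}$$
$$\frac1{2t^{k+1}}\Big|z'_{kc}-ct^kz_{kc}-\sum_{l<k}t^ly_{kcl}\Big|\le\varrho|z_{kc}|.\tag{8}$$

The nonzero coefficients are $\pm2^e$ with $0\le e\le\sigma(K+1)$. To reduce them to $\pm1$, put $x^{(0)}=x$ for each unknown $x$ and add unknowns satisfying
$$\hat x^{(e)}=x^{(e)},\qquad x^{(e+1)}=x^{(e)}+\hat x^{(e)}.$$
Then replace $2^ex$ by $x^{(e)}$ in (8). The resulting system has entries $0,\pm1$ and $N=O(\sigma(K+C)^3)$.

By (5) and (7), $v=0$ forces all unknowns to vanish. For $\varrho=0$, condition (6) forces $v=0$, so the nominal system is controllable. For large $\varrho$, a solution is given by $\lambda=0$, $v=z_{kc}=1$ and $z'_{kc}=y_{kcl}=0$. So all four radii are finite.

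*A satisfiable formula gives a small radius.* Let $\alpha\in\{0,1\}^K$ satisfy the formula. Set
$$\lambda=\sum_k\alpha_kt^k,\qquad v=1,\qquad z_{k,\alpha_k}=1,\qquad z_{k,1-\alpha_k}=0,$$
and put $z'_{kc}=\lambda z_{kc}$ and $y_{kcl}=\alpha_lz_{kc}$. Conditions (5)–(7) hold with $\varrho=1$. So does (8), because $\sum_{l>k}t^l\le2t^{k+1}$. All four radii are thus at most $\sqrt N$.

*A small radius gives a satisfying assignment.* Suppose there is a nonzero complex solution with $\varrho<1/(4t)$. Then $v\ne0$. We show by induction on $k$ that $z_{k,1-\alpha_k}=0$ for some $\alpha_k\in\{0,1\}$.

Assume this for all $l<k$. Then (7) forces $y_{kcl}=\alpha_lz_{kc}$ exactly. If $z_{kc}\ne0$, dividing (8) by $|z_{kc}|$ gives
$$\Big|\lambda-\sum_{l<k}\alpha_lt^l-ct^k\Big|\le2\varrho t^{k+1}<\frac{t^k}2.$$
This cannot hold for both $c=0$ and $c=1$, which completes the induction.

By (6), every clause contains a literal $(k,c)$ with $z_{kc}\ne0$, and hence with $c=\alpha_k$. So $\alpha$ satisfies the formula. For an unsatisfiable formula, all four radii are therefore at least $2^{\sigma-2}$.

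Finally, choose $\sigma=(K+C)^{\lceil3/\delta\rceil}$. The reduction is polynomial, and $N^{1-\delta}=o(\sigma)$. The gap $2^{\sigma-2}/\sqrt N$ thus exceeds $2^{N^{1-\delta}}$ for all sufficiently large formulas. □

## VI. Real Perturbations with a Single Input

We now return to the single-input setting of [11], but require the perturbation to be real.

**Theorem 3.** Given a rational controllable pair $(A,b)$ with one input and a perturbation structure $F$, deciding whether $r_{\mathbb R}<\infty$ is $\exists\mathbb R$-complete. This remains true if $b$ is a standard unit vector and only entries of $A$ are perturbed.

The proof needs two lemmas. The first encodes one complex equation in a single-input system. The second makes that one equation enforce many constraints, although each parameter is used only once.

### A. Realization of Programs

A *program* in the variables $x_1,\dots,x_p$ is a list $y_1=1,y_2,\dots,y_{R+1}$. Each line after the first has one of the forms
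$$y_g=\sum_{h<g}c_hy_h\quad(c_h\in\mathbb Q(\mathrm i)),\qquad\text{or}\qquad y_g=x_ey_h\quad(h<g).$$
Each variable must occur in exactly one line. The output is the polynomial $f(x)=y_{R+1}$. Let $\bar f$ be the polynomial with conjugated coefficients.

**Lemma 3.** From a program one can construct, in polynomial time, a rational pair $(A,b)$ with $O(R)$ states and $p$ perturbed entries, all in $A$. The vector $b$ is a standard unit vector. Adding $-x_1,\dots,-x_p$ to the perturbed entries gives an uncontrollable pair if and only if $f(x)\bar f(x)=0$.

*Proof:* By inserting a line, assume $y_2=0$ and $R\ge2$. Use the coordinates $q_g,q'_g$ for $g\in[R]$. Associate with line $g$ the form
$$\ell_g(q)=\sum_{h<g}\big((\operatorname{Re}c_h)q_h+(\operatorname{Im}c_h)q'_h\big)\qquad\text{or}\qquad\ell_g(q)=x_eq_h,$$
according to its type. Define the perturbed state matrix by letting its left eigenvector equations be
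$$\lambda q_g=q'_g,\qquad\lambda q'_g=-q_g+q_{g+1}-\ell_{g+1}(q)\qquad(g\in[R]),$$
where $q_{R+1}$ means $0$. Each variable occurs in one entry. Choose $b$ so that $qb=q_2$.

These equations give
$$q_{g+1}=(\lambda^2+1)q_g+\ell_{g+1}(q).\tag{9}$$
If $q_1=0$, then $q=0$ by induction. So normalize $q_1=1$. Since $\ell_2=0$, the condition $qb=0$ is equivalent to $\lambda=\pm\mathrm i$.

For $\lambda=\mathrm i$, recursion (9) gives $q_g=y_g$ and $q'_g=\mathrm iy_g$, and its last equation reads $f(x)=0$. For $\lambda=-\mathrm i$, it reads $\bar f(x)=0$. □

For real $x$, the condition in Lemma 3 is simply $f(x)=0$.

### B. A Monotone Hermitian Form

Our programs update a vector $v=(a,z_0,z_1,\dots,z_d)\in\mathbb C^{d+2}$, with $d\ge1$, without decreasing
$$J(v)=|a|^2-\sum_{k=0}^d|z_k|^2.$$
Products of matrices that are monotone for an indefinite form are classical [21]. We use two operations.

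**Move($k$)**, for $k\in[d]$. Put $\xi=a+z_k$ and $\zeta=\mathrm i(a-z_k)$. Using four new variables, perform
$$\zeta\leftarrow\zeta+x_1\xi,\qquad\xi\leftarrow\xi+x_2\zeta,\qquad\zeta\leftarrow\zeta+x_3\xi,\qquad\xi\leftarrow\xi+x_4\zeta.$$
Then set $a=(\xi-\mathrm i\zeta)/2$ and $z_k=(\xi+\mathrm i\zeta)/2$.

For real variables, these shears preserve $\operatorname{Im}(\bar\xi\zeta)=|a|^2-|z_k|^2$, and hence preserve $J$. Their product ranges over all of $\mathrm{SL}_2(\mathbb R)$. Indeed, the last three give every element with a nonzero lower-left entry, and the first reduces the general case to this one.

The group $\mathrm{SL}_2(\mathbb R)$ acts transitively on the real bases of $\mathbb C$ with a given positive oriented area. Thus, *if $|a|^2-|z_k|^2>0$, a move can send $(a,z_k)$ to any pair with the same value of $|a|^2-|z_k|^2$.*

**Test($\ell$)**, for a form $\ell(v)=ca+\sum_kc_kz_k$ over $\mathbb Q(\mathrm i)$ with $|c|^2<\sum_k|c_k|^2$. Put $g=(\bar c,-\bar c_0,\dots,-\bar c_d)$, so that $\ell(g)=J(g)<0$. Perform
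$$v\leftarrow v-\frac{\ell(v)}{J(g)}\,g.$$
This is the $J$-orthogonal projection onto $\ker\ell$. It increases $J(v)$ by $|\ell(v)|^2/|J(g)|$, and it leaves $v$ unchanged if $\ell(v)=0$.

A *machine* starts from $v=(1,1,0,\dots,0)$ and applies a list of moves and tests. It then applies the closing moves Move($1$), …, Move($d$), and outputs $f=a-z_0$. A machine is a program. Call a run with real variables *clean* if every test finds $\ell(v)=0$. In a clean run, $J(v)=0$ and $z_0=1$ throughout.

**Lemma 4.** Every real zero of $f$ gives a clean run. Conversely, if a clean run exists, then $f$ has a real zero.

*Proof:* The value of $J$ starts at zero and never decreases. If $a=z_0$ at the end, its final value is $-\sum_{k\ge1}|z_k|^2\le0$. So no test increased it, and the run is clean.

Conversely, take a clean run and choose its closing moves anew. Before each of them, $|a|^2-|z_k|^2\ge|z_0|^2=1$. Let Move($k$) make $z_k=0$ and $a>0$. At the end $J(v)=0$ gives $a=1=z_0$. □

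### C. Completeness and Consequences

*Proof of Theorem 3:* Feasibility means that $q(H(\lambda)+\Delta)=0$ and $\|q\|^2=1$ have a solution. Taking real and imaginary parts shows membership in $\exists\mathbb R$.

For hardness, take a graph with edges $1,\dots,d$. Orient its edges and choose a fundamental cycle basis. A placement with unit edges exists exactly when there are complex numbers $\chi_k$ with
$$|\chi_k|=1\quad(k\in[d]),\qquad\sum_k\sigma_k\chi_k=0\quad\text{for every basis cycle},\tag{10}$$
where $\sigma\in\{0,\pm1\}^d$ is the signed incidence vector of the cycle.

Put $\gamma_k=(5/4)^k$ and consider the following machine.

1. For $k=1,\dots,d$, apply Move($k$) and then Test($a-\gamma_kz_0$).
2. For every basis cycle, apply Test($\sum_k\sigma_kz_k/\gamma_{k-1}$).
3. Apply the closing moves.

In a clean run, the $k$th move of Step 1 sends $(\gamma_{k-1},0)$ to $(\gamma_k,z_k)$. Hence
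$$|z_k|^2=\gamma_k^2-\gamma_{k-1}^2=\big(\tfrac34\gamma_{k-1}\big)^2.$$
By Step 2, the numbers $\chi_k=4z_k/(3\gamma_{k-1})$ then satisfy (10). Conversely, given a solution of (10), the $k$th move can reach $(\gamma_k,\frac34\gamma_{k-1}\chi_k)$, and the resulting run is clean.

By Lemmas 3 and 4, the system built from this machine has $r_{\mathbb R}<\infty$ if and only if the graph has a placement with unit edges. When all variables are zero, the moves are identities and the first test finds $1-5/4\ne0$. Hence $f(0)\ne0$, and the nominal system is controllable. Schaefer's theorem completes the proof. □

In particular, unless $\mathrm P=\exists\mathbb R$, no polynomial-time algorithm approximates $r_{\mathbb R}\in(0,\infty]$ within any finite factor. The same construction also gives an unconditional obstruction.

**Corollary 1.** There is a constant $c>0$ such that, for arbitrarily large $n$, some single-input instance with $n$ states satisfies
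$$2^{2^{cn}}\le r_{\mathbb R}<\infty,\qquad r_{\mathbb C}\le2^{\operatorname{poly}(n)}.$$
The entries of these instances lie in a fixed finite set of rationals.

*Proof:* Apply Move($1$) and Test($a-4z_0$). For $k=2,\dots,d$, apply Move($k$) and Test($a-z_k-z_0$). Then apply the closing moves. Each operation takes a bounded number of lines, with constants from a fixed finite set. So $n=O(d)$.

Let $a_k$ be the value of $a$ after the $k$th test of a clean run. Then $a_1=4$, and for $k\geq2$,
$$|a_{k-1}|^2=|a_k|^2-|a_k-1|^2=2\operatorname{Re}a_k-1.$$
This recursion has a real solution, which the moves can follow. So a clean run exists and $r_{\mathbb R}<\infty$.

In every clean run, $|a_k|/2\ge(|a_{k-1}|/2)^2$, whence $|a_d|\ge2^{2^{d-1}}$. A move multiplies $\|v\|$ by at most $C_0(1+\|x\|)^4$, for an absolute constant $C_0$, and the tests do not change $v$. Every real zero of $f$ therefore satisfies
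$$\sqrt2\,C_0^d(1+\|x\|)^{4d}\ge2^{2^{d-1}}.$$
Since $\|\Delta\|=\|x\|$, the lower bound follows. The bound on $r_{\mathbb C}$ is Proposition 1. □

**Remark 2.** Real feasibility for affine structures is called NP-complete in [10, Theorem 1], with the perturbation serving as the certificate. Corollary 1 shows that this certificate can need exponentially many digits. By Theorem 3, membership in NP would imply $\mathrm{NP}=\exists\mathbb R$. The NP-hardness proved in [10] is unaffected.

**Remark 3.** The harmful perturbations exhibited in Theorems 2 and 3 create uncontrollable modes in the closed right half-plane. Both theorems therefore hold for the structured stabilizability radius as well.

## VII. Conclusion

For complex perturbations and a fixed number of inputs, the structured controllability radius admits a polynomial-time global approximation within $(1+\eta)\sqrt n$. With unboundedly many inputs, complex feasibility remains easy, but even almost exponential approximation is NP-hard. With real perturbations, feasibility is $\exists\mathbb R$-complete for one input.

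The algorithm uses exact arithmetic and has not been tuned for numerical use. We have not shown that the factor $\sqrt n$ is optimal, nor decided whether the running time can be reduced to $g(m)\operatorname{poly}(L,1/\eta)$ for some function $g$.

## Appendix

### A. Proof of Lemma 2

First let $w>0$ and $W=\operatorname{diag}(w)$. The minimizer defining $\tau_i(w)$ is
$$g=W^{-1}H^*(HW^{-1}H^*)^{-1}e_i,$$
and $\tau_i(w)$ is the $i$th diagonal entry of $(HW^{-1}H^*)^{-1}$. Cramer's rule and the Cauchy–Binet formula give (2). The limit in 2) follows by exchanging the infima over $\delta$ and $g$.

Next we bound $g$, as in [22]. Write $H_{\mathcal C}=H[[n],\mathcal C]$. For a row vector $c$, evaluate $\det((H+e_ic)W^{-1}H^*)$ by the rank-one update formula and by Cauchy–Binet. This gives
$$(1+cg)\det(HW^{-1}H^*)=\sum_{\mathcal C}\big(1+c_{\mathcal C}H_{\mathcal C}^{-1}e_i\big)\,|\det H_{\mathcal C}|^2\prod_{j\in\mathcal C}w_j^{-1},$$
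where the sum is over the nonsingular $n\times n$ submatrices. Hence $g$ is a convex combination of the vectors $H_{\mathcal C}^{-1}e_i$, padded with zeros, and $\|g\|_\infty\le\beta$. By compactness and 2), a minimizer with this bound exists for every $w\ge0$.

Using such a minimizer for $u'$ as a competitor for $u$ gives the inequality in 3). Monotonicity and homogeneity follow from the definition.

For 1), let $q\in V_w$ and $Hg=e_i$. Then $q_i=(qH)g$, so Cauchy–Schwarz gives $|q_i|^2\le\|q\|_w^2\tau_i(w)$. If $g$ is a minimizer, the row vector $(w_j\bar g_j)_j$ annihilates $\ker H$. It therefore equals $qH$ for some $q$. This $q$ lies in $V_w$ and satisfies $q_i=\|q\|_w^2=\tau_i(w)$, which proves equality.

Part 4) is a Collatz–Wielandt argument for a family whose columns are chosen independently; compare [23]. If $T(u)\ge\theta u$ with $0\ne u\ge0$, then $uF|G|^2\ge\theta u$ for every right inverse $G$. Hence $\kappa(\lambda)\ge\theta$.

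Conversely, for $\delta>0$, apply Brouwer's theorem to the normalized map $u\mapsto T(u)+\delta\mathbf 1$ on the unit simplex. It gives $u^\delta>0$ with
$$T(u^\delta)+\delta\mathbf 1=\theta_\delta u^\delta.$$
Let the columns of $G_\delta$ be minimizers for $w=u^\delta F$, with entries bounded by $\beta$. Then $u^\delta F|G_\delta|^2\le\theta_\delta u^\delta$, so $\rho(F|G_\delta|^2)\le\theta_\delta$.

Let $\delta\downarrow0$ along a sequence on which $u^\delta$, $\theta_\delta$ and $G_\delta$ converge. The limits satisfy $T(u)=\theta u$ and
$$\theta\le\kappa(\lambda)\le\rho(F|G|^2)\le\theta.$$
This proves 4). □

### B. Proof of Proposition 4

Write $\kappa=\kappa(\mu)$, and replace $\Lambda$ by an integer upper bound of size at most $\mathsf E$. Lemma 2 gives $\kappa\le\Lambda$. Evaluating $T$ amounts to solving linear least-squares problems exactly.

*Step 1: a discrete solution exists.* Suppose $\kappa\ge\theta_0$. Take $u\ge0$ with $T(u)\ge\kappa u$ and $\|u\|_\infty=1$, and put $\gamma=\varepsilon\kappa/\Lambda<1$. One of the $n$ intervals $(\gamma^{k+1},\gamma^k]$, $k\in[n]$, contains no coordinate of $u$. Obtain $u'$ by setting the coordinates below that interval to zero. Each surviving coordinate exceeds $\gamma^k\ge\gamma^n$ and satisfies
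$$T_i(u')\ge\kappa u_i-\Lambda\gamma^{k+1}\ge(1-\varepsilon)\kappa u_i.$$

Choose a polynomially bounded $K'$ with $(1-\varepsilon)^{K'}\le(\varepsilon\theta_0/\Lambda)^n$, and let
$$\Gamma=\{0\}\cup\{(1-\varepsilon)^k:0\le k\le K'\}.$$
Rounding $u'$ down into $\Gamma^n$ gives a nonzero $u''$ with $T(u'')\ge(1-\varepsilon)^2\kappa u''$.

*Step 2: finding a solution.* Given $\theta$, start from $u=\mathbf 1$. While some $i$ has $T_i(u)<\theta u_i$, lower $u_i$ to the next element of $\Gamma$. This stops after at most $n(K'+1)$ steps, at a solution of $T(u)\ge\theta u$.

The iterate stays above every solution $u''\in\Gamma^n$. Indeed, if $u\ge u''$ and $u_i=u''_i$, then $T_i(u)\ge T_i(u'')\ge\theta u_i$, so coordinate $i$ is not lowered.

Run this descent for every integer power $\theta$ of $1-\varepsilon$ in $[(1-\varepsilon)^3\theta_0,\Lambda]$. Keep the largest $\theta$ with a nonzero result, and return nothing if there is none. If $\kappa\ge\theta_0$, Step 1 shows that $\theta\ge(1-\varepsilon)^3\kappa$.

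*Step 3: finding the eigenvector.* We make Ortega-Moreno's proof [24] of the plank theorem effective. Define $w$ and $\mathcal I$ as in the proof of Proposition 2, and let $p=|\mathcal I|$. For nonzero $q\in V_w$, put
$$a_i(q)=\frac{|q_i|^2}{\tau_i(w)\|q\|_w^2}\le1,\qquad\Phi(q)=\prod_{i\in\mathcal I}a_i(q).$$
Compute a basis $b_1,b_2,\dots$ of $V_w$. For some integer $0\le t\le n^2$, the vector $q=\sum_kt^{k-1}b_k$ has $\Phi(q)>0$, and hence $\Phi(q)\ge1/\mathsf E$. Start there.

Suppose $a_i(q)<(1-\varepsilon)/p$ for some $i\in\mathcal I$. Decompose $q=q'+q''$, where $q''$ is the orthogonal projection of $q$ in $V_w$ onto the hyperplane where the $i$th coordinate vanishes. Then $\|q'\|_w^2=a_i(q)\|q\|_w^2$, and
$$\prod_{l\in\mathcal I}(zq'+q'')_l=zQ(z)$$
for a polynomial $Q$ of degree less than $p$.

Choose a rational $R>1$ such that $h=R^2-1$ lies in $[\varepsilon/2,\varepsilon]$. By the maximum principle, some $z$ with $|z|=R$ has $|Q(z)|\ge|Q(1)|$. For this $z$,
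$$\log\frac{\Phi(zq'+q'')}{\Phi(q)}\ge\log(1+h)-p\log(1+ha_i(q))\ge h\varepsilon-\frac{h^2}2\ge\frac{3\varepsilon^2}8.$$

Bernstein's inequality bounds $|Q'|$ on this circle by $(p/R)\max|Q|$. Searching $O(p/\varepsilon^2)$ nearly equally spaced rational points of the circle therefore achieves this gain up to a loss of $\varepsilon^2/8$.

To control bit lengths, rescale the new vector so that its largest coordinate in the basis $(b_k)$ equals one. Then round these coordinates to Gaussian rationals with a fixed polynomial number of bits. The Gram matrix of the basis has eigenvalues in $[1/\mathsf E,\mathsf E]$, and every $a_l$ is at least $\Phi\ge1/\mathsf E$. So the precision can be chosen once, such that rounding lowers $\log\Phi$ by at most $\varepsilon^2/8$. The rounded vector still lies exactly in $V_w$.

Each iteration thus raises $\log\Phi$ by at least $\varepsilon^2/8$. Since $\Phi\le1$, after polynomially many iterations we have $a_i(q)\ge(1-\varepsilon)/p$ for all $i\in\mathcal I$. Up to scaling, this is (3) with an extra factor $1-\varepsilon$. The perturbation in Lemma 1 does not depend on the scaling of $q$, and the computation leading to (4) gives $\|\Delta\|^2\le s/((1-\varepsilon)\theta)$. □
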